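# When do single-machine inequalities and integer rounding suffice for unrelated parallel machine scheduling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-indexed formulation for unrelated parallel machines after all single-machine inequalities have been added, and ask how many rounds of Chvátal–Gomory cuts are still needed. We fix which jobs may run on which machines, and take the worst case over processing times and horizons. We show that the answer is always 0, 1 or unbounded, and we characterize each case. In the first two cases we list inequalities that complete the description; this requires a new class. In the third case at least $\log_2\log_2 T-O(1)$ rounds can be necessary for a horizon $T$. When every job may run on each of at least two machines, the three cases occur for at most two, exactly three, and at least four jobs.

**Mathematics Subject Classification.** 90B35, 90C57.

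**Keywords.** Unrelated machine scheduling, time-indexed formulation, valid inequalities, Chvátal rank.

## 1. Introduction

Much is known about the facets of the time-indexed formulation for one machine; see Sousa and Wolsey [12], Crama and Spieksma [6] and van den Akker *et al.* [14]. Berghman *et al.* [2] carry these inequalities over to unrelated machines. They also give a class that involves two machines, which they derive from single-machine inequalities by one integer rounding step.

This derivation raises a question that, to our knowledge, has not been studied. Suppose that *all* single-machine inequalities are available. When is nothing else needed, when does one round of rounding give the convex hull, and what do further rounds achieve? The relaxation in question is also the one solved by column generation with one column per machine schedule (see, *e.g.*, [13]).

We answer the question in terms of the graph that records which job may run on which machine. We (1) characterize the graphs for which no round, or one round, always suffices, (2) list the cuts that are needed for these graphs, and (3) prove that for every other graph no fixed number of rounds suffices, and neither does any family of cuts with bounded coefficients. Thus, for a given graph, if some fixed number of rounds always suffices, then one round does.

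Several earlier ideas are used. The sufficient condition for zero rounds can also be obtained from the theory of gross substitutes [3, 7] together with Chvátal's theorem on clique cutsets [4]. One of our two classes of cuts consists of lifted odd-cycle inequalities in the sense of Padberg [8] and Wolsey [15]. The lower bound follows a fractional point through successive closures, as in Chvátal *et al.* [5], and uses the link between Chvátal rank and Diophantine approximation found by Rothvoß and Sanità [9]. Benchetrit *et al.* [1] study bounded rank for general 0/1 sets. Their lower bounds use a weak relaxation chosen for the purpose, whereas our relaxation is prescribed.

Section 2 states the main result. Section 3 recalls the inequalities of [2], and Section 4 presents the new class and the completeness theorem, which is proved in Appendix A. Section 5 gives the lower bounds and Section 6 concludes.

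## 2. The formulation and its relaxation

There are $n$ jobs, $m$ machines and $T$ periods. Job $i$ needs $p_{ik}$ consecutive periods on machine $k$, where $p_{ik}=\infty$ is allowed. The *eligibility graph* $G$ is the bipartite graph that joins $i$ to $k$ when $p_{ik}$ is finite. We assume that no job is isolated.

A *placement* $(i,k,t)$ starts job $i$ on machine $k$ in period $t\le T-p_{ik}+1$, and has a variable $x_{ikt}$. Let $O_i$ be the set of placements of job $i$, and write $x(U)$ for the sum of the variables in a set $U$. Two placements *overlap* if they share a period on the same machine. We write $U\bowtie V$ if every placement in $U$ overlaps every placement in $V$.

A *partial schedule* is a set of pairwise non-overlapping placements of distinct jobs. It is a *schedule* if it contains every job. We identify placements and sets of placements with their incidence vectors.

Let $P$ be the convex hull of the schedules, $Q$ that of the partial schedules, and $Q^k$ that of the partial schedules that use only machine $k$. Then $P$ is the face of $Q$ given by

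$$x(O_i)=1\qquad \forall i=1,\dots,n. \tag{2.1}$$

With $x^k$ denoting the part of $x$ on machine $k$, the *single-machine relaxation* is

$$R=\{x:\ x\text{ satisfies (2.1), and }x^k\in Q^k\text{ for all }k\}.$$

The closure $K'$ of a rational polytope $K$ is the set of points that satisfy $cx\le\lfloor\max_{z\in K}cz\rfloor$ for all integral $c$. Put $R^{(0)}=R$ and $R^{(j+1)}=(R^{(j)})'$. The *rank* of $R$ is the least $j$ with $R^{(j)}=P$. For a face $F$ of $K$ we have $F'=K'\cap F$ [10], so the rank of a face is a lower bound on the rank of the polytope.

We call $G$ *tame* if

- every machine that lies on a cycle has degree at most three, and
- any two machines of degree three that lie on a common cycle have the same three neighbours.

**Theorem 2.1.** *Let $G$ be an eligibility graph.*

(i) *If every machine on a cycle of $G$ has degree two, then $R=P$ for every instance with graph $G$.*

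(ii) *If $G$ is tame but not as in (i), then $R'=P$ for every instance with graph $G$, and $R\neq P$ for some such instance.*

(iii) *If $G$ is not tame, then for every sufficiently large $T$ there is an instance with graph $G$ and horizon $T$ in which $R$ has rank at least $\log_2\log_2T-O(1)$. In this instance, every system of inequalities with integral coefficients whose addition to $R$ gives $P$ has a coefficient of absolute value $\Omega(T)$.*

**Corollary 2.2.** *Suppose that $m\ge2$ and that every job may run on every machine. The worst-case rank of $R$ is $0$ for $n\le2$, is $1$ for $n=3$, and is unbounded for each $n\ge4$.*

## 3. Known valid inequalities

Take jobs $i,j$, an interval $I$ of at least two periods on a machine $A$, and a nonempty interval $I'$ on another machine $B$. Let $U_i$ and $U_j$ consist of the placements of $i$ and $j$ that meet $I$, and $U$ of the placements of other jobs that contain $I$. Let $V$ consist of the placements of $i$ that meet $I'$, and $V'$ of those of $j$ that contain $I'$. The inequalities of Berghman *et al.* [2] read

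$$x(U_i)+x(U_j)+x(U)+x(V)+x(V')\le2. \tag{3.1}$$

We need a version in which $B$ is replaced by a path. Take distinct jobs $h,i_0,\dots,i_q$ and distinct machines $A,k_1,\dots,k_q$, where $q\ge1$. On $A$, take sets $U_h,U_{i_0},U_{i_q}$ of placements of the indicated jobs with $U_h\bowtie U_{i_0}\cup U_{i_q}$. On $k_s$, take sets $V_s\subseteq O_{i_{s-1}}$ and $V'_s\subseteq O_{i_s}$ with $V_s\bowtie V'_s$. The *chain inequality* is

$$x(U_{i_0})+x(U_{i_q})+x(U_h)+\sum_{s=1}^q\big(x(V_s)+x(V'_s)\big)\le q+1. \tag{3.2}$$

**Fact 3.1.** *Inequalities (3.2) are valid for $R'$.*

*Proof.* The inequality $x(U_h)+\frac12x(U_{i_0})+\frac12x(U_{i_q})\le1$ is valid for $Q^A$. Add the $q$ inequalities $x(V_s)+x(V'_s)\le1$, each with weight $\frac12$. For each of $i_0,\dots,i_q$, add with weight $\frac12$ the inequality stating that its variables in (3.2) sum to at most one. The resulting right-hand side is $q+\frac32$, and we round down. □

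**Fact 3.2.** *An inequality (3.2) with $q=1$ is valid for $R$ or is dominated by an inequality (3.1).*

*Proof.* If one of $U_h,V_1,V'_1$ is empty, or if $U_{i_0}\bowtie U_{i_1}$, the left-hand side splits into two parts that are each at most one on $R$.

Otherwise all members of $U_h$ overlap the same two disjoint placements, so their intersection $I$ has at least two periods. By the Helly property of intervals, every member of $U_{i_0}\cup U_{i_1}$ meets $I$. Moreover, $V_1$ and $V'_1$ cannot both contain two disjoint placements. Hence one of these sets has a nonempty intersection $I'$, and every member of the other set meets $I'$. □

## 4. A new class of valid inequalities

### 4.1. Example

Take three jobs, two machines $A$ and $B$, $T=9$, and all processing times equal to 3. Give the value $\frac13$ to the nine placements in Table 1.

Table 1. Starting periods of the placements with value $\frac13$.

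| | Job 1 | Job 2 | Job 3 |
|---|---|---|---|
| Machine $A$ | 1, 5 | 4 | 3, 7 |
| Machine $B$ | 1 | 1, 4 | 1 |

The placements on each machine can be partitioned into three partial schedules, so this point lies in $R$.

It also satisfies every chain inequality. If the sets $U$ lie on $A$, the inequality contains at most four of these placements on $A$ and at most two on $B$. If they lie on $B$, it contains at most three on each machine. In both cases its left-hand side is at most 2.

### 4.2. The inequalities

Take three jobs, labelled $1,2,3$ in any order, and two machines $A,B$. For $i=1,2,3$, let $U_i$ and $V_i$ be sets of placements of job $i$ on $A$ and on $B$, respectively. Let $L_1\subseteq U_1$ and $L_3\subseteq U_3$, and suppose that

$$L_1\bowtie U_2\cup U_3,\qquad L_3\bowtie U_1\cup U_2,\qquad V_2\bowtie V_1\cup V_3.$$

The new inequality is

$$x(L_1)+x(L_3)+\sum_{i=1}^3\big(x(U_i)+x(V_i)\big)\le3. \tag{4.1}$$

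**Theorem 4.1.** *Inequalities (4.1) are valid for $R'$.*

*Proof.* The following inequalities are valid for $Q^A$ and $Q^B$, respectively:

$$x(L_1)+x(L_3)+\tfrac13x(U_1)+\tfrac23x(U_2)+\tfrac13x(U_3)\le\tfrac43,$$

$$\tfrac13x(V_1)+\tfrac23x(V_2)+\tfrac13x(V_3)\le\tfrac23.$$

To their sum, add $x(U_i)+x(V_i)\le1$ for $i=1,2,3$, with weights $\frac23,\frac13,\frac23$. The resulting right-hand side is $\frac{11}3$, and we round down. □

For tame graphs, no further class is needed.

**Theorem 4.2.** *If $G$ is tame, then $P$ is the set of points of $R$ that satisfy (3.2) and (4.1). If every machine on a cycle of $G$ has degree two, then $P=R$.*

The proof is in Appendix A. Together with Fact 3.1 and Theorem 4.1, this gives the upper bounds in Theorem 2.1. By Fact 3.2, for three jobs and any number of machines it suffices to add (3.1) and (4.1) to $R$.

### 4.3. Example continued

The inequality

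$$x_{1,A,1}+2x_{1,A,5}+x_{2,A,4}+2x_{3,A,3}+x_{3,A,7}+x_{1,B,1}+x_{2,B,1}+x_{3,B,1}\le3$$

is of type (4.1). Its left-hand side equals $\frac{10}3$ at the point of Table 1, so the new class cannot be omitted.

## 5. Lower bounds on the rank

### 5.1. Three small graphs

Table 2 defines three graphs, each with two machines.

Table 2. The jobs adjacent to each machine.

| | $G_0$ | $G_1$ | $G_2$ |
|---|---|---|---|
| Machine $A$ | 1, 2, 3 | 1, 2, 3, 4 | 1, 2, 3 |
| Machine $B$ | 1, 2 | 1, 3 | 1, 2, 4 |

A *subdivision* replaces each job $i$ that is adjacent to both machines by a path $i_0,k_1,i_1,\dots,k_q,i_q$ with $q\ge0$. Here $i_0$ is adjacent to $A$ and $i_q$ to $B$.

**Lemma 5.1.** *If a machine of degree at least three lies on a cycle of $G$, then $G$ contains a subdivision of $G_0$. If $G$ is not tame, it contains a subdivision of $G_1$ or $G_2$.*

*Proof.* A shortest cycle through a machine $A$ contains exactly two neighbours of $A$. This gives a subdivision of $G_0$ if $A$ has degree at least three, and of $G_1$ if it has degree at least four.

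It remains to consider machines $A,B$ of degree three on a common cycle, with neighbourhoods $N_A\ne N_B$. The cycle contains two disjoint paths from $N_A$ to $N_B$ that avoid $A$ and $B$. Shorten them so that each has exactly one vertex in $N_A$ and one in $N_B$. Then one job of $N_A$ and one job of $N_B$ lie on neither path.

If these two jobs differ, we have a subdivision of $G_2$. If they coincide, then one of the paths has distinct ends, because $N_A\neq N_B$. Replace that path by the common job. Its two ends now lie on neither path, and we again have a subdivision of $G_2$. □

**Lemma 5.2.** *Let $G$ have $n$ jobs and contain a subdivision of $G_j$. Consider an instance with graph $G_j$, horizon $T_0$ and relaxation $R_0$. For each $T\ge T_0+n$ there is an instance with graph $G$ and horizon $T$ in which a face of $R$ projects bijectively onto $R_0$, with an integral affine inverse. In particular, the rank of $R$ is at least that of $R_0$.*

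*Proof.* Keep the processing times of the given instance, where $i_0$ and $i_q$ inherit those of $i$ on $A$ and $B$. Give all other edges of $G$ processing time 1. Define the face as follows:

- jobs outside the subdivision are fixed in distinct periods after $T_0$;
- the other jobs use only the placements of the given instance and period 1 of the adjacent machines on their path;
- period 1 of every machine $k_s$ is fully used.

Let $\xi$ be the total value of $i_0$ on $A$. Then $i_{s-1}$ and $i_s$ have values $1-\xi$ and $\xi$ on $k_s$, and $i_q$ has total value $1-\xi$ on $B$. This gives the bijection. It preserves integral affine functions in both directions, so it commutes with the closure. □

For $G_0$, let jobs 1 and 2 have unit length and job 3 have length 2. Give the value $\frac12$ to

$$x_{1,A,1},\quad x_{2,A,2},\quad x_{3,A,1},\quad x_{1,B,1},\quad x_{2,B,1},\quad x_{3,A,3}.$$

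This point lies in $R$, and its first five variables violate (3.2). With Lemmas 5.1 and 5.2, this completes the proof of Theorem 2.1(ii).

### 5.2. Construction of the instances

For $G_1$ and $G_2$ we use the interchange argument behind Smith's rule [11]: if two adjacent jobs can always be swapped at no cost, their weights are proportional to their lengths. We choose two lengths whose ratio is hard to approximate by small integers.

Let $2\le d<a<b$ be consecutive Fibonacci numbers, and put $S=a+b$. Then $b-a=d$, $a\le2d$, $S\le5d$ and $|a^2-ad-d^2|=1$.

We write placements as time intervals, with the origin shifted so that the horizon is $[-8S,3S)$. We use only the placements listed below. Until the end of the proof of Lemma 5.4, $P$ and $R$ denote the faces on which all other variables vanish. Each placement receives a weight, and $w$ denotes the weight vector.

Table 3. Placements on machine $A$ that are common to both instances.

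| Job | Placement | Interval | Weight |
|---|---|---|---|
| 1 | $X_0$ | $[-S,-b)$ | $0$ |
| 1 | $X_t$, $1\le t<S$ | $[t-a,t)$ | $\min\{t,a\}$ |
| 1 | $X_*$ | $[S,S+a)$ | $a$ |
| 2 | $Y_0$ | $[-5S,-5S+b)$ | $0$ |
| 2 | $Y_t$, $1\le t<S$ | $[t-b,t)$ | $\min\{t,b\}$ |
| 2 | $Y_*$ | $[S,S+b)$ | $b$ |
| 3 | $Z_t$, $0\le t<S$ | $[t,t+2S+1)$ | $-t$ |
| 3 | $Z_*$ | $[-3S-1,-S)$ | $-S$ |

The weight of a placement of job 1 or 2 is the time it occupies after time 0. If $Z_t$ is used, these placements must end by time $t$. Together they never weigh more than $S$. Hence a partial schedule from Table 3 that contains job 3 has weight at most 0.

Both instances also have the placement $W=[-S-1,S)$ on $A$. It overlaps every placement in Table 3 except $X_*$, $Y_*$ and $Y_0$. Note that $X_*$ overlaps $Y_*$. Put

$$v=X_0+Y_*-X_*-Y_0,\qquad\text{so that}\qquad wv=d>0.$$

*The instance for $G_1$.* Job 4 has two placements on $A$: $W$, of weight $b$, and $N=[-8S,-6S+1)$, of weight 0. On $B$, jobs 1 and 3 have the placements $E_1$ and $E_3$. Both occupy $[0,1)$, and their weights are $0$ and $-S$.

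Every schedule has weight at most 0. Indeed, if job 3 is on $A$, then $W$ cannot be used. If job 3 is on $B$, then jobs 1, 2 and 4 are on $A$. They weigh at most $S$, because $W$ forces $X_*$ and $Y_0$.

The schedules $\tau=E_1+Y_0+Z_0+N$ and $\tau'=X_*+Y_0+E_3+W$ have weight 0, and

$$\tau+\tau'+v=(X_0+Y_0+Z_0+N)+(Y_*+W)+E_1+E_3.$$

*The instance for $G_2$.* Here $W$ belongs to job 3 and has weight $-a$. On $B$, job 1 has $E_1=[0,1)$ of weight 0, and job 2 has $E_2=[1,2)$ of weight $d$. Job 4 has $N=[0,2)$ of weight 0 and $N'=[2,4)$ of weight $-d$, both on $B$.

Again every schedule has weight at most 0. The weight on $A$ is at most 0 unless $W$ and $Y_*$ are both used. In that case it equals $d$, and $B$ carries $E_1$ and $N'$, of total weight $-d$. The weight on $B$ is never positive, since $E_2$ forces $N'$.

The schedules $\tau=E_1+E_2+Z_0+N'$ and $\tau'=X_*+Y_0+W+N$ have weight 0, and

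$$\tau+\tau'+v=(X_0+Z_0)+(Y_*+W)+(E_1+E_2+N')+N.$$

In both instances, the right-hand side consists of two partial schedules on each machine. Therefore

$$\tfrac12(\tau+\tau'+v)\in R. \tag{5.1}$$

### 5.3. Following a fractional point

From here on we treat the two instances together. Set $X_t=X_0$ and $Y_t=Y_0$ for $t<0$. The following list of $3S$ schedules consists of schedules of weight 0:

$$\begin{aligned}
\sigma^1_t&=X_{t-b}+Y_t+Z_t+N &&(0\le t<S),\\
\sigma^2_t&=X_t+Y_{t-a}+Z_t+N &&(0\le t<S),\\
\sigma^3_t&=X_t+Y_*+Z_*+N &&(a\le t<S),\\
\sigma^4_t&=X_*+Y_t+Z_*+N &&(b\le t<S).
\end{aligned}$$

Let $\bar\sigma$ be their average, and put

$$y=\tfrac12\bar\sigma+\tfrac18(\tau+\tau'+\sigma^3_a+\sigma^4_b).$$

Then $y\in P$ and $wy=0$, so $y+\varepsilon v\notin P$ for every $\varepsilon>0$. On the other hand, (5.1) gives $y+\frac18v\in R$.

**Lemma 5.3.** *If $c$ is integral and $1\le cv\le d/2$, then*

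$$\max_{x\in P}cx-cy\ge\frac1{150\,cv}.$$

*Proof.* Let $\mu=\max_{x\in P}cx$ and $D=cv$. The *slack* $\mu-c\sigma$ of a schedule $\sigma$ is a nonnegative integer. If $\sigma^3_a$ or $\sigma^4_b$ has positive slack, then $\mu-cy\ge\frac18$ and we are done. So assume that both slacks are zero.

Put $D_1=c(X_a-X_0)$ and $D_2=c(Y_b-Y_0)$. Since

$$v=(Y_b-Y_0)-(X_a-X_0)+\sigma^3_a-\sigma^4_b,$$

we have $D=D_2-D_1$. Telescoping gives

$$b(X_a-X_0)-a(Y_b-Y_0)=\sum_{t=0}^{S-1}(\sigma^2_t-\sigma^1_t)-\sum_{t=a}^{S-1}(\sigma^3_t-\sigma^3_a)+\sum_{t=b}^{S-1}(\sigma^4_t-\sigma^4_b).$$

Let $\theta=aD_2-bD_1=aD-dD_1$. Multiplying the identity by $c$ shows that $|\theta|$ is at most the total slack of the $3S$ listed schedules. Hence

$$|\theta|\le6S(\mu-cy)\le30d(\mu-cy). \tag{5.2}$$

Substituting $dD_1=aD-\theta$ yields

$$d^2(D_1^2-D_1D-D^2)=D^2(a^2-ad-d^2)-\theta D(2a-d)+\theta^2.$$

The integer $D_1^2-D_1D-D^2$ is nonzero, because $D\ne0$ and $\sqrt5$ is irrational. It follows that

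$$d^2\le D^2+3dD|\theta|+\theta^2.$$

If $|\theta|\le d/(5D)$, the right-hand side is at most $(\frac14+\frac35+\frac1{25})d^2<d^2$. So $|\theta|>d/(5D)$, and (5.2) gives the claim. □

**Lemma 5.4.** *If $4/d\le\varepsilon\le1$ and $y+\varepsilon v\in R^{(j)}$, then $y+\frac{\varepsilon^2}{600}v\in R^{(j+1)}$.*

*Proof.* Let $z=y+\frac{\varepsilon^2}{600}v$. Take an integral $c$, and let $\mu$ and $\nu$ be its maxima over $P$ and $R^{(j)}$. Then $\mu\le\lfloor\nu\rfloor$. There are three cases.

- If $cv\le0$, then $cz\le cy\le\mu$.
- If $cv\ge2/\varepsilon$, then $cz\le\nu-\frac\varepsilon2\,cv\le\nu-1$.
- Otherwise $1\le cv<2/\varepsilon\le d/2$. Then $cz-cy\le1/(150\,cv)$, and Lemma 5.3 gives $cz\le\mu$.

In each case $cz\le\lfloor\nu\rfloor$. □

*Proof of Theorem 2.1(iii).* Let $d$ be the largest Fibonacci number with $55d+n\le T$, so that $d=\Omega(T)$ for large $T$. By Lemmas 5.1 and 5.2, one of the two instances above appears as a face of an instance with graph $G$ and horizon $T$.

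Put $\varepsilon_j=600\cdot4800^{-2^j}$. Then $\varepsilon_0=\frac18$ and $\varepsilon_{j+1}=\varepsilon_j^2/600$. By Lemma 5.4, the point $y+\varepsilon_jv$ survives $j$ rounds whenever $4800^{2^j}\le d$. It does not lie in $P$, which proves the bound on the rank.

Next, consider a finite system with integral coefficients whose addition to $R$ gives $P$. It cuts off $y+\varepsilon v$ for arbitrarily small $\varepsilon>0$. So one of its inequalities $cx\le c_0$ is tight at $y$ and has $cv>0$. Applying Lemma 5.3 to its restriction to the face gives $cv>d/2$. The direction $v$ moves no job between machines, so it has only four nonzero entries, all $\pm1$, in the larger instance too. Hence some coefficient of $c$ exceeds $d/8$ in absolute value. □

## 6. Conclusion

One round of integer rounding applied to the single-machine inequalities describes the time-indexed polytope for all processing times exactly when the eligibility graph is tame. For these graphs, two explicit classes with coefficients at most 2 suffice. For every other graph, neither the number of rounds nor the size of the added coefficients is bounded. This already happens for four jobs on two machines with three eligible jobs each.

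We do not claim that the bound $\log_2\log_2T-O(1)$ is tight, and its growth for a given graph remains to be determined. Our instances also use processing times that grow with $T$. It would be interesting to find the corresponding classification when processing times are bounded.

## Appendix A. Proof of Theorem 4.2

Let $wx\le r$ be valid for $Q$, with $w\ge0$ and $r>0$. We refer to the coefficients as weights. A partial schedule is *tight* if it has weight $r$ and all its placements have positive weight. We call the inequality *linking* if its support involves at least two jobs and at least two machines, and it has the following property:

(∗) If $w'$ vanishes outside the support of $w$, and $w'x=r'$ for all tight $x$, then $(w',r')$ is a multiple of $(w,r)$.

The polytope $Q$ is full-dimensional and down-monotone. Therefore each of its facets is a nonnegativity constraint, involves only one job, involves only one machine, or is linking. The first three kinds are valid for $R$. Since $P$ is the face (2.1) of $Q$, it suffices to identify the linking inequalities.

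Fix a linking inequality. Let $\Gamma\subseteq G$ consist of the edges $ik$ for which job $i$ has a placement of positive weight on machine $k$.

**Lemma A.1.**

(a) *Every job $i$ of $\Gamma$ is missing from some tight partial schedule. In any such partial schedule, all machines adjacent to $i$ in $\Gamma$ are occupied. Consequently, every machine has degree at least two in $\Gamma$.*

(b) *$\Gamma$ is connected, and no job is a cut vertex of $\Gamma$.*

*Proof.* (a) If $i$ were never missing, its variables of positive weight would sum to one on all tight partial schedules, contradicting (∗). If $i$ is missing and an adjacent machine is empty, we can add $i$ and exceed $r$.

(b) Form the graph on the placements of positive weight in which two placements are adjacent if they overlap or belong to the same job. By (∗), the inequality is a facet of the stable set polytope of this graph, and it has full support.

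Chvátal [4] proved that if a graph is the union of two graphs that intersect in a clique, then its stable set polytope is described by the inequalities of the two parts. Hence our graph is connected and has no separating clique. By (a), the placements of a job that is a cut vertex of $\Gamma$ would form such a clique. □

**Lemma A.2.** *If $\Gamma$ has at most three jobs, then it has exactly three jobs and two machines. After scaling, the inequality is of type (3.2) with $q=1$, or it is of type (4.1) and $\Gamma$ is complete bipartite.*

*Proof.* With two jobs, Lemma A.1(a) allows only one machine. With three jobs, each job has degree at most two, so there are at most three machines.

If there are three machines, $\Gamma$ is a cycle of length six. For each job, choose a tight partial schedule that misses it. Together these use every edge of $\Gamma$ exactly once. Their six placements can be regrouped into two partial schedules, one for each perfect matching of $\Gamma$. This gives $3r\le2r$, a contradiction.

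So there are two machines, $A$ and $B$. Let $a_i$ and $b_i$ be the largest weights of job $i$ on $A$ and on $B$, taken as 0 if the job has no placement there. In a tight partial schedule, let $\omega_i$ be the weight of job $i$. We regard a missing job as lying, with weight 0, on a machine of our choice. A job that is alone on $A$ has $\omega_i=a_i$, and one that is alone on $B$ has $\omega_i=b_i$. If all three jobs are on $A$, then $\omega_i\ge b_i$ for each $i$.

*Step 1: $b_1+b_2+b_3\ge r$.* Suppose that $L=r-b_1-b_2-b_3>0$. Define $w'=0$ on $B$. On $A$, replace each weight $u$ of job $i$ by $\min\{L,\max\{0,u-b_i\}\}$.

In a tight partial schedule, consider the numbers $\omega_i-b_i$ of the jobs on $A$. Their sum is at least $L$. It equals $L$ if there are two or three of them, and they are all nonnegative if there are three. In each case $w'x=L$, which contradicts (∗).

It follows that if all jobs of a tight partial schedule are on $A$, then $\omega_i=b_i$ for each $i$. The symmetric statement holds for $B$.

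*Step 2: after relabelling, $r=\alpha+\beta$, where*

$$a_1=a_3=\alpha\ \ge\ \beta=b_1=b_2>0,\qquad 0<\delta:=a_2\le\alpha,\qquad 0\le\gamma:=b_3\le\beta,$$

*and $\gamma=0$ only if $\alpha=\beta=\delta$.*

First suppose that one of the six maxima is zero, say $b_3=0$. By Lemma A.1 the other five are positive. The tight partial schedules that miss job 1 or job 2 give $a_3+b_2=a_3+b_1=r$. Put $\alpha=a_3$ and $\beta=b_1=b_2$. Validity gives $a_1,a_2\le\alpha$.

The weight on $B$ never exceeds $\beta$, since job 3 could be placed alone on $A$. By (∗), the weight on $A$ is not constant, so it exceeds $\alpha$ in some tight partial schedule. That partial schedule has jobs 1 and 2 on $A$, since otherwise one of them could earn $\beta$ on $B$. By Step 1 its weights are $(\beta,\beta,0)$. Hence $r=2\beta$ and $a_1=a_2=\alpha=\beta$.

Now suppose that all six maxima are positive. Write $i\to j$ if $a_i+b_j=r$. By Lemma A.1(a), each pair of jobs has an arc in at least one direction. If the arcs contain a directed triangle, then $\sum_i(a_i+b_i)=3r$. Since $a_i+b_j\le r$ for all $i\neq j$, the three reverse arcs are then present as well.

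We may therefore assume that $3\to1$, $3\to2$ and $1\to2$. This gives $a_1=a_3$ and $b_1=b_2$, and validity gives $\delta\le\alpha$ and $\gamma\le\beta$. If necessary, we exchange the two machines and also jobs 2 and 3 to obtain $\alpha\ge\beta$.

*Step 3: identifying the weights.* Put $\eta=\beta-\gamma$. Whenever a job is missing, assign the missing jobs so that both machines have a job. The three jobs cannot all be on $B$, since Step 1 would give $r=2\alpha+\delta$. So every tight partial schedule has one of four types.

- (T1) Job 1 or 3 is alone on $A$, or job 1 or 2 is alone on $B$. The weights on $A$ and $B$ are $\alpha$ and $\beta$.
- (T2) Job 3 is alone on $B$. Then $\omega_3=\gamma$ and $\omega_1+\omega_2=\alpha+\eta$.
- (T3) Job 2 is alone on $A$. Then $\omega_2=\delta$ and $\omega_1+\omega_3=\alpha+\beta-\delta$.
- (T4) All three jobs are scheduled on $A$. Then $\omega=(\beta,\beta,\gamma)$, $\gamma>0$ and $\alpha=\beta+\gamma$.

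Given functions $g$ and $f$ with $g(0)=f(0)=0$, define $w'$ by replacing each weight $u$ as follows.

| | Job 1 | Job 2 | Job 3 |
|---|---|---|---|
| Machine $A$ | $g(u)$ | $g(u)$ | $g(\alpha)-g(\alpha-u)$ |
| Machine $B$ | $f(u)$ | $f(\beta)-f(\beta-u)$ | $f(u)$ |

In type (T1), machine $A$ carries either job 1 alone, or job 3 with at most one other job. Its new weight is therefore $g(\alpha)$. Symmetrically, the new weight on $B$ is $f(\beta)$.

*Case 1: $\alpha=\beta=\gamma+\delta$.* Type (T4) is impossible. Type (T2) forces $\omega=(\alpha,\delta,\gamma)$, and type (T3) forces $\omega=(\beta,\delta,\gamma)$. Let $g$ be the indicator of $u\ge\delta$, and $f$ the indicator of $u=\beta$. Then $w'x=2$ for all tight $x$.

By (∗), we may assume that $w=w'$ and $r=2$. So all weights are 0 or 1, and $\gamma=0$. Validity now forces the positive placements of job 3 on $A$ to overlap those of jobs 1 and 2. It also forces those of jobs 1 and 2 on $B$ to overlap each other. This is (3.2) with $q=1$.

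*Case 2: otherwise.* Then $\gamma>0$, so $\eta<\beta\le\alpha$. Let $f$ be the indicator of $u>0$, and let

$$g(u)=\begin{cases}0&\text{if }u\le\eta,\\ 1&\text{if }\eta<u<\alpha,\\ 2&\text{if }u=\alpha.\end{cases}$$

Type (T1) has new weight 2 on $A$ and 1 on $B$. The same holds for (T2), because either $\{\omega_1,\omega_2\}=\{\eta,\alpha\}$ or both weights lie strictly between these values. In type (T4) we have $\eta<\beta<\alpha$, so each job has new weight 1.

We claim that $\delta<\alpha$. Suppose that $\delta=\alpha$. Then the new weight on $A$ is 2 in types (T1)–(T3), so by (∗) type (T4) occurs. Hence $a_i=\alpha>b_i$ for all $i$.

In a partial schedule of type (T4), move the middle job to a placement of weight $\alpha$. This placement cannot overlap both other jobs, because the gap between them is at least its length. If it overlaps one of them, move that job to $B$, where it earns the same weight as before. The total weight now exceeds $r$. This contradiction proves the claim.

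In type (T3) we have $\alpha+\beta-\delta\le\beta+\gamma$, so $\delta\ge\alpha-\gamma\ge\eta$. Equality throughout would put us in Case 1. Hence $\eta<\delta<\alpha$ and $g(\delta)=1$. Moreover $\omega_1+\omega_3>\beta$, so both of these weights are positive. Thus type (T3) also has new weight 3.

By (∗), we may assume that $w=w'$ and $r=3$. The weights are then integers, with $\alpha=2$ and $\beta=\gamma=\delta=1$. Let $U_i$ and $V_i$ be the positive placements of job $i$ on $A$ and on $B$, and let $L_i$ be those of weight 2.

Two non-overlapping placements of different jobs on $A$ weigh at most 2, because the third job can earn 1 on $B$. This gives the overlap conditions on $L_1$ and $L_3$. Likewise $V_2\bowtie V_1\cup V_3$, because each of jobs 1 and 3 can earn 2 on $A$. This is (4.1). □

*Proof of Theorem 4.2.* Let $G$ be tame. By Lemma A.1(b), every edge of $\Gamma$ whose job has degree at least two lies on a cycle. Every machine of $\Gamma$ has such an edge, and therefore has degree at most three in $G$.

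After deleting the jobs of degree one from $\Gamma$, all edges lie on cycles. A cut vertex of the remaining graph would have to be a machine of degree at least four. So this graph is 2-connected, and any two machines of $\Gamma$ lie on a common cycle.

By tameness, all machines of degree three in $\Gamma$ have the same three jobs. We call these the *core* machines and the *core* jobs. The other machines have degree two in $\Gamma$, and we call them *links*. If there is no link, Lemma A.2 applies. So assume that there is one.

*The weights on a link.* Let $k$ be a link with jobs $i$ and $j$, and let $\beta_k$ be the largest weight of a partial schedule on $k$. In a tight partial schedule that misses $j$, job $i$ is alone on $k$. Its weight there is $\beta_k$, since otherwise the part on $k$ could be improved. The same holds with $i$ and $j$ exchanged. Thus, in every tight partial schedule, $k$ is empty or carries weight $\beta_k$.

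On $k$, raise all positive weights of $i$ to $\beta_k$, and set to zero all weights of $j$ below $\beta_k$. This preserves the weight of every tight partial schedule, so by (∗) it changes nothing. Hence all positive weights on $k$ equal $\beta_k$, and the positive placements of $i$ and $j$ on $k$ overlap.

*The graph of links.* View each link as an edge between its two jobs. Let $K$ be a component of this multigraph with at least one edge. Take any job $j$ of $K$ and a tight partial schedule that misses it.

Each link at $j$ is occupied by its other job $i$. Replacing $i$ by $j$ gives a tight partial schedule that misses $i$. It has the same occupied machines and the same placements on core machines. Repeating this exchange throughout $K$ shows that all links of $K$ are occupied, and that no job of $K$ is on a core machine.

The links of $K$ are occupied by distinct jobs other than $j$, so $K$ is a tree. Also, $K$ cannot contain all three core jobs. Otherwise we could take $j$ to be a core job and find all core machines empty, contradicting Lemma A.1(a).

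Suppose that at most one job of $K$ is on a core machine in a tight partial schedule. Then all links of $K$ are occupied: root the tree at that job, or anywhere if there is none, and note that every link can be given to its end farther from the root. By (∗), however, each link is empty in some tight partial schedule. So core machines exist, and $K$ contains exactly two core jobs, say 1 and 2. In particular, $K$ is the only component with an edge.

When jobs 1 and 2 are both on core machines, some link on the path between them must be empty. Any one link of this path can be the only empty link of $K$. A tight partial schedule therefore leaves exactly one link empty, and it is a lightest link of the path. Since every link is sometimes empty, $K$ equals this path and all its links have the same weight $\beta$. Let $q$ be their number.

*Contracting the path.* Delete the links and the inner jobs of $K$. Add one machine on which jobs 1 and 2 have unit length and weight $\beta$ in period 1, and weight 0 elsewhere. Use the right-hand side $r-(q-1)\beta$.

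The new inequality is valid, because a partial schedule of the new instance gives one of the old instance with weight larger by $(q-1)\beta$. Conversely, every old tight partial schedule gives a new tight one. The new machine is occupied if all $q$ links were occupied, and is empty otherwise.

The new inequality satisfies (∗). Indeed, we found above a tight partial schedule with neither job 1 nor job 2 on a core machine. So any equation that holds for all new tight partial schedules gives the same coefficient $\beta'$ to the two new placements of positive weight. Assigning $\beta'$ to all positive placements on links turns it into an equation for the old tight partial schedules, to which (∗) applies.

The new inequality is thus linking and has three jobs, and one of its machines has only two jobs. By Lemma A.2 it is of type (3.2) with a single link. Restoring the path shows that the original inequality is of type (3.2).

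Finally, in every case a linking inequality has a core machine, and this machine lies on a cycle. If all machines on cycles of $G$ have degree two, there is no linking inequality, and $P=R$. □
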